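# Tower Lower Bounds for Nonlinear Augmented Lagrangian Methods

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how far the duality theory of Wang, Yang, and Yang carries over from a fixed multiplier to the multipliers generated by the classical update. We treat continuous inequality constrained problems on compact sets, with subproblems solved globally. For the logarithmic modified barrier function, take any rule, possibly adaptive, that multiplies the penalty parameter by at least a fixed $\gamma>1$ at each step. We construct a $C^\infty$ problem with one variable, two constraints, and an exact penalty representation, on which either the method has a nonoptimal cluster point or the $k$th penalty parameter is at least a tower of exponentials of height $k-O(1)$. This height is optimal up to an additive constant. In contrast, every such rule converges for real-analytic data on a compact semialgebraic set. For six standard augmenting functions, we also characterize the prescribed nondecreasing unbounded penalty sequences for which, on every problem, all cluster points are optimal and the dual values tend to the optimal value.

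*Key words:* nonlinear augmented Lagrangian; modified barrier function; exact penalty representation; penalty parameter; lower bound

*MSC2000 subject classification:* Primary: 90C26, 90C30, 90C46

## 1. Introduction.

A principal use of augmented Lagrangian duality is to justify multiplier methods for nonconvex optimization. Rockafellar and Wets [13] studied the zero duality gap and the exact penalty representation for convex augmenting functions. Nedich and Ozdaglar [11] and Burachik et al. [5] allowed the penalty term to be nonlinear in the penalty parameter. Wang, Yang, and Yang [17] extended the theory to barrier functions, whose open domains shrink as the parameter grows, and to noncoercive functions. Under coercivity and semicontinuity assumptions, their Theorem 2 shows that the dual function satisfies

$$\lim_{r\to\infty}\psi(\bar v,r)=M_P \tag{1}$$

for a fixed multiplier $\bar v$, where $M_P$ is the primal optimal value. They present (1) as a basis for the global convergence of augmented Lagrangian methods.

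These methods, however, change the multiplier at every step. Their convergence for convex problems was studied in Polyak [12], Tseng and Bertsekas [14], and Ben-Tal and Zibulevsky [1]. For nonconvex problems with globally solved subproblems, Luo et al. [10] proved convergence when the multipliers are bounded, and removed this assumption by safeguarding, normalizing, or modifying the update. Wang and Li [16] avoided it by tying the penalty parameter to the size of the multipliers. Safeguarded methods were analyzed in Birgin et al. [2, 3], and a general convergence theory based on duality was given in Dolgopolik [6]. Birgin et al. [4] treated unsafeguarded methods and KKT points under a regularity condition. Kanzow and Steck [8] gave an example in which the unsafeguarded quadratic method fails when the subproblems are solved locally.

To our knowledge, these works do not determine how fast the penalty parameter must grow if (1) is to survive the unmodified update. We answer this question for the five scalar functions $\phi_1,\dots,\phi_5$ of [17, Example 1] and for the exponential function.

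Our main result concerns the logarithmic barrier and rules that increase the parameter at least geometrically. A convergent rule of this kind can be forced to reach a tower of height $k-O(1)$ at step $k$. This happens on a $C^\infty$ problem with a unique solution, a strictly feasible point, and an exact penalty representation for every $r>0$. Thus even the strongest duality property in [17] does not give convergence under moderate penalty growth. The construction uses the shrinking domain to remove points from later subproblems. Its regularity cannot be raised to real analyticity, since we prove that geometric growth then suffices, without a constraint qualification or a bound on the multipliers.

The paper is organized as follows. In §2, the method and the basic estimates are given. In §3, the tower bound and a matching upper bound are proved. In §4, convergence is established for definable problems. In §5, necessary and sufficient conditions for prescribed penalty sequences are obtained.

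## 2. Nonlinear augmented Lagrangian method.

Consider the problem

$$(P)\qquad \min f(x)\quad\text{subject to}\quad x\in X,\quad g_i(x)\le 0\quad(1\le i\le m).$$

Throughout, $X\subset R^n$ is compact, $f$ and $g=(g_1,\dots,g_m)$ are continuous, and the feasible set is nonempty. Let $\phi$ be one of the functions

$$\phi_0(t)=e^t-1,\qquad \phi_1(t)=-\log(1-t),\qquad \phi_2(t)=\frac{t}{1-t},$$

$$\phi_3(t)=\begin{cases}t+\frac12t^2,&t\ge-\frac12,\\ -\frac14\log(-2t)-\frac38,&t<-\frac12,\end{cases}$$

$$\phi_4(t)=2\log\frac{1+e^t}{2},\qquad \phi_5(t)=t+\sqrt{t^2+4}-2.$$

The barrier functions $\phi_1,\phi_2$ equal $+\infty$ for $t\ge1$. The function $\phi_3$ is from [1]. The noncoercive functions $\phi_4,\phi_5$ are those of Gonzaga and Castillo [7], multiplied by $2$.

On its domain, each $\phi$ is increasing, strictly convex, and continuously differentiable, with $\phi(0)=0$ and $\phi'(0)=1$. Hence $t\le\phi(t)\le t\phi'(t)$, and $\phi(rs)/r$ is nondecreasing in $r>0$.

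For $v\in R^m_{++}$ and $r>0$, the nonlinear augmented Lagrangian and the dual function are

$$l(x,v,r)=f(x)+\frac1r\sum_{i=1}^m v_i\phi(rg_i(x)),\qquad \psi(v,r)=\min_{x\in X}l(x,v,r).$$

Weak duality gives $\psi(v,r)\le M_P$. As in [17], $\bar v$ *supports an exact penalty representation* if, for all large $r$, we have $\psi(\bar v,r)=M_P$ and the minimizers of $l(\cdot,\bar v,r)$ are exactly the solutions of (P).

Write $l_k=l(\cdot,v^k,r_k)$. A *run* of the method starts from $v^0\in R^m_{++}$ and satisfies

$$x^k\in\arg\min_{x\in X}l_k(x),\qquad v_i^{k+1}=v_i^k\,\phi'(r_kg_i(x^k)). \tag{2}$$

**Definition 1.** Given $X$, $m$, and $v^0$, a *penalty rule* fixes $r_0\ge1$ and determines $r_{k+1}\ge r_k$ as an arbitrary function of the history $(x^j,f(x^j),g(x^j))_{j\le k}$. In particular, $r_{k+1}$ may depend on $v^{k+1}$. The rule is *prescribed* if $\{r_k\}$ is a fixed sequence tending to $+\infty$.

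**Definition 2.** A run *converges* if every cluster point of $\{x^k\}$ solves (P) and $\psi(v^k,r_k)\to M_P$. A rule is *universally convergent* if all its runs converge, for all problems (P) and all $v^0$.

We measure growth by

$$T(0)=1,\qquad T(k+1)=e^{T(k)},\qquad P_k(A)=\prod_{j=0}^k(Ar_j).$$

For a given problem, choose $C\ge1$ with $g_i\ge-C$ on $X$ for all $i$, and put

$$M=M_P-\min_Xf,\qquad V_k=\sum_iv_i^k,\qquad E_k=\frac{V_k\,|\phi(-Cr_k)|}{r_k}.$$

From $l_k(x^k)\le M_P$ and from (2), respectively, we obtain

$$\sum_{i:\,g_i(x^k)>0}v_i^k\phi(r_kg_i(x^k))\le r_k(M+E_k), \tag{3}$$

$$v_i^k\ge v_i^0\prod_{j<k}\phi'(-Cr_j). \tag{4}$$

The next lemma is the usual penalty argument.

**Lemma 1.** *Let $v^k\in R^m_{++}$ be arbitrary, let $r_k\to\infty$, and let $x^k$ minimize $l_k$. Suppose that $E_k\to0$ and*

$$\min_i v_i^k\,\phi(\varepsilon r_k)/r_k\to+\infty\qquad\forall\,\varepsilon>0. \tag{5}$$

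*Then all cluster points of $\{x^k\}$ solve (P), and $\psi(v^k,r_k)\to M_P$. Condition (5) is automatic for $\phi_1$ and $\phi_2$.*

**Proof.** By (3) and (5), $\limsup_k g_i(x^k)\le0$ for each $i$. Thus the cluster points are feasible, and $\liminf_kf(x^k)\ge M_P$. Both conclusions follow from $f(x^k)-E_k\le\psi(v^k,r_k)\le M_P$. □

**Remark 1.** With a fixed multiplier, Lemma 1 gives (1) for $\phi_0,\dots,\phi_3$. With $v_i^k=k$ and $r_k=k^2$, it gives a zero duality gap for all six functions. None of the failures below is therefore caused by a duality gap.

Our examples use bump functions. For $j\ge0$, let $p_j$ be the midpoint of $I_j=(\frac1{j+2},\frac1{j+1})$. By rescaling two fixed $C^\infty$ functions, choose $\chi_j,\omega_j:R\to[0,1]$, supported in $I_j$, such that

$$\chi_j=1\ \text{ on }\operatorname{supp}\omega_j,\qquad \omega_j(x)=1\iff x=p_j.$$

Their derivatives of order $d$ are $O(j^{2d})$. Hence any series in the $\chi_j$ or the $\omega_j$ with coefficients $O(\theta^j)$, $0<\theta<1$, is a $C^\infty$ function.

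## 3. Tower growth for the logarithmic barrier function.

In this section $\phi=\phi_1$, so that $\phi'(t)=1/(1-t)=e^{\phi(t)}$.

The construction rests on an exchange between the two constraints. A small slack in the constraint with the larger multiplier pays for a point extremely close to the barrier of the other constraint. The update then exponentiates the ratio of the multipliers, and the next increase of $r$ removes that point from the domain.

**Theorem 1.** *Let $\phi=\phi_1$, $\gamma>1$, and $v^0\in R^2_{++}$. For every penalty rule that always satisfies $r_{k+1}\ge\gamma r_k$, there is a problem (P) with $X=[0,3]$, $m=2$, and $C^\infty$ data such that the following hold.*

*(i) The unique solution is $0$, and $z=3$ is strictly feasible. Some $\bar v\in R^2_{++}$ supports an exact penalty representation, valid for every $r>0$.*

*(ii) There is exactly one run from $v^0$. Either $x^k=z$ for infinitely many $k$, or there is an integer $N$ such that $r_k\ge T(k-N)$ for all large $k$.*

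**Proof.** Choose $\sigma\in(0,\frac12]$ with

$$\lambda:=\log(1+\sigma)-\sigma/\gamma>0.$$

Put $t_*=\max\{\frac12,\frac1\gamma\}$, and choose $Q_*\ge2$ such that

$$1-e^{-\lambda Q}\ge t_*,\qquad \frac{e^{\lambda Q}}{Q}\ge\frac2\lambda e^{\lambda Q/2}\qquad\forall\,Q\ge Q_*. \tag{6}$$

Let $v^k_{\max}$ and $v^k_{\min}$ be the larger and smaller components of $v^k$, and let $Q_k=v^k_{\max}/v^k_{\min}$. We first specify a history and then construct a problem that produces it.

*Step 1. The history.* Choose $t_0\in[t_*,1)$ with $v_1^0/((1-t_0)v_2^0)\ge Q_*$. Choose $\eta>V_0+v_1^0\phi(t_0)/r_0$, and put $\kappa=2\eta r_0$. Set $x^0=p_0$ and assign the values

$$f(p_0)=-\eta,\qquad g(p_0)=u^0:=(t_0/r_0,0),\qquad f(z)=3\kappa,\qquad g(z)=(-1,-1).$$

Then $Q_1\ge Q_*$.

Suppose that the history before step $k\ge1$ is fixed and that $Q_k\ge Q_*$. The rule supplies $r_k$. Put

$$\mu_k=-\frac{\sigma v^k_{\max}}{\gamma r_k}.$$

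If $l_k(z)\le\mu_k$, set $x^k=z$. Both multipliers are then divided by $1+r_k$, so $Q_{k+1}=Q_k$.

If $l_k(z)>\mu_k$, put $t_k=1-e^{-\lambda Q_k}\ge t_*$. Set $x^k=p_k$, $f(p_k)=0$, and $g(p_k)=u^k$. Here $u^k$ has entry $-\sigma/r_k$ in the position of $v^k_{\max}$ and entry $t_k/r_k$ in the other position. Then

$$l_k(p_k)=\frac{-v^k_{\max}\log(1+\sigma)+v^k_{\min}\lambda Q_k}{r_k}=\mu_k.$$

The new multipliers are $v^k_{\min}e^{\lambda Q_k}$ and $v^k_{\max}/(1+\sigma)$. By (6),

$$\frac{\lambda Q_{k+1}}2\ge\exp\frac{\lambda Q_k}2,\qquad v^{k+1}_{\min}\ge v^k_{\min}. \tag{7}$$

In particular $Q_{k+1}\ge Q_*$, so the construction continues. Let $J=\{k\mid x^k=p_k\}$.

*Step 2. The problem.* Choose a $C^\infty$ function $f_0\ge0$ on $[0,3]$ whose zero set is the closed set $\{0\}\cup\{p_j\mid j\in J\}$, with $f_0>3\kappa$ on $[2,3)$ and $f_0(3)=3\kappa$. Choose a $C^\infty$ function $\zeta:[0,3]\to[0,1]$ with $\zeta=0$ on $[0,2]$ and $\zeta(3)=1$. Writing $u^+=\max\{u,0\}$ and $u^-=\min\{u,0\}$ componentwise, define

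$$f=f_0-\eta\omega_0,\qquad g=-(\zeta,\zeta)+\sum_{j\in J}\big(\chi_j\,(u^j)^++\omega_j\,(u^j)^-\big). \tag{8}$$

These functions take the assigned values. They are $C^\infty$ because $\|u^j\|_\infty\le1/r_j\le\gamma^{-j}$.

*Step 3. The history is the only run.* Outside $\operatorname{supp}\omega_0$ we have $f\ge0$ and $g_i\ge-1$, so $l_0\ge-V_0>l_0(p_0)$. On $\operatorname{supp}\omega_0$, the only minimizer of $l_0$ is $p_0$.

Now let $k\ge1$. The following cases cover $X\setminus\{z\}$.

- On $[2,3)$, we have $l_k>l_k(z)$.
- On $[0,2]$ outside the supports of the $\omega_j$, $j\in J$, we have $l_k\ge0>\mu_k$.
- On $\operatorname{supp}\omega_j$ with $j\in J$ and $j<k$, we have $l_k=+\infty$, because $r_kt_j/r_j\ge\gamma t_*\ge1$.
- On $\operatorname{supp}\omega_j$ with $j\in J$ and $j>k$, we have $l_k>-\sigma v^k_{\max}/r_j\ge\mu_k$.
- If $k\in J$, the minimum of $l_k$ on $\operatorname{supp}\omega_k$ is $\mu_k$, attained only at $p_k$.

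Thus the point chosen in Step 1 is the unique minimizer of $l_k$.

*Step 4. Proof of (i).* The supports of the $\omega_j$, $j\in J$, are infeasible. Elsewhere $f>0$, except at $0$, where $f=0$ and $g=0$. Hence $0$ is the unique solution and $M_P=0$.

Moreover, $f+\kappa(g_1+g_2)\ge0$ on $X$. On $I_0$ this follows from $\kappa t_0/r_0\ge\eta$. On $I_j$, $j\in J\setminus\{0\}$, it follows from $t_j\ge\sigma$. On $[2,3]$ it follows from $f\ge3\kappa$, and elsewhere $g=0$.

Let $\bar v=(\kappa,\kappa)$. Since $\phi(t)>t$ for $t\ne0$, we obtain $l(x,\bar v,r)\ge0$ for all $r>0$. Equality holds exactly when $g(x)=0$ and $f(x)=0$, that is, when $x=0$.

*Step 5. Proof of (ii).* Suppose that $k\in J$ for all $k\ge k_0\ge1$. By (7), for $k>k_0$,

$$\lambda Q_k/2\ge T(k-k_0-1),\qquad v^k_{\max}\ge v^{k_0}_{\min}Q_k.$$

The inequality $l_k(z)>\mu_k$ gives

$$3\kappa r_k>v^k_{\max}\big(\log(1+r_k)-\sigma\big).$$

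Since $r_k\to\infty$, it follows that $r_k\ge\lambda Q_k/2\ge T(k-k_0-1)$ for all large $k$. □

To show that the height is optimal, we bound the growth of the multipliers.

**Lemma 2.** *Let $\phi=\phi_1$. Every run satisfies*

$$\log V_{k+1}\le\log V_k+\frac{(M+E_k)P_k(2C)}{\min_iv_i^0}. \tag{9}$$

*If also $2^k\le r_k\le\max\{2r_{k-1},V_k^2\}$ for all large $k$, then $r_k\le T(k+N)$ for some $N$ and all $k$.*

**Proof.** By (3), $v_i^{k+1}\le v_i^k\exp(r_k(M+E_k)/v_i^k)$. By (4), $r_k/v_i^k\le P_k(2C)/v_i^0$. This proves (9).

Put $w_k=\log\max\{r_k,V_k^2\}$, so that $w_k\ge k\log2$ for large $k$. We have $E_k\le CV_k$ and

$$\log P_k(2C)\le(k+1)\log(2Cr_k)=O(w_k^2).$$

Hence (9) and the bound on $r_{k+1}$ give $w_{k+1}\le\exp(O(w_k^2))$. Therefore $w_{k+1}^3\le\exp(w_k^3)$ for all large $k$. Iterating and using $r_k\le e^{w_k}$ proves the assertion. □

The next rule ties the parameter to the multipliers, an idea used in Wang and Li [16].

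**Theorem 2.** *Let $\phi=\phi_1$. The rule $r_{k+1}=\max\{2r_k,V_{k+1}^2\}$ is universally convergent. Each of its runs satisfies $r_k\le T(k+N)$ for some $N$ and all $k$.*

**Proof.** For $k\ge1$ we have $E_k\le r_k^{-1/2}\log(1+Cr_k)\to0$. Apply Lemmas 1 and 2. □

**Remark 2.** The problem in Theorem 1 depends on the rule and on $v^0$. Its constraint gradients vanish at the solution, so the Mangasarian–Fromovitz condition fails there. Nevertheless, Step 4 shows that even its ordinary Lagrangian has a global saddle point.

## 4. Geometric growth for definable problems.

In this section, we show that the data in Theorem 1 cannot in general be real analytic. *Definable* refers to an o-minimal expansion of the real field in which the exponential function is definable. An example is $R_{\mathrm{an},\exp}$. It covers every problem in which $X$ is compact and semialgebraic and $f,g$ are real analytic on a neighborhood of $X$.

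We use the following facts; see van den Dries and Miller [15].

- A definable subset of $R$ that is unbounded above contains a half-line.
- A definable family of nonempty sets has a definable selection.
- A definable function of one variable is eventually $C^1$ and monotone, and its derivative is definable.

Differentiating along a definable curve of counterexamples is a standard device; see, e.g., Kurdyka [9].

**Lemma 3.** *Let $\phi\in\{\phi_1,\phi_2\}$, let $X,f,g$ be definable, and let $\varepsilon>0$. There is $\bar r>1$ with the following property. If $r\ge\bar r$, $v\in R^m_{++}$, and $x$ minimizes $l(\cdot,v,r)$, then $t_i=rg_i(x)$ and $\hat v_i=v_i\phi'(t_i)$ satisfy*

$$\sum_i\hat v_it_i\le\varepsilon\Big(\frac r{\log r}+\sum_i\hat v_i\Big). \tag{10}$$

**Proof.** Otherwise there are definable functions $x(r),v(r)$ such that, for all large $r$, the point $x(r)$ minimizes $l(\cdot,v(r),r)$ and (10) fails. The functions $F(r)=f(x(r))$ and $t_i(r)=rg_i(x(r))$ are eventually $C^1$. They are bounded above, because $X$ is compact and $t_i(r)<1$.

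For fixed large $r$, the function

$$s\mapsto l(x(s),v(r),r)=F(s)+\frac1r\sum_iv_i(r)\,\phi\Big(\frac{r\,t_i(s)}s\Big)$$

is differentiable near $s=r$ and has a minimum there. Setting its derivative to zero gives

$$\sum_i\hat v_i(r)t_i(r)=r^2F'(r)+\sum_i\hat v_i(r)\,r\,t_i'(r). \tag{11}$$

If $w$ is definable and bounded above, then $r\log r\cdot w'(r)$ has a limit in $[-\infty,+\infty]$. The limit is not positive, since $\int^\infty dr/(r\log r)=\infty$. Hence, for large $r$, we have $r^2F'(r)\le\varepsilon r/\log r$ and $rt_i'(r)\le\varepsilon$. Now (11) gives (10), a contradiction. □

**Theorem 3.** *Let $\phi\in\{\phi_1,\phi_2\}$, let $X,f,g$ be definable, and let $\gamma>1$. Every run with $r_{k+1}\ge\gamma r_k$ for all $k$ converges.*

**Proof.** For $\phi=\phi_p$, $p\in\{1,2\}$, we have $\phi'(t)=(1-t)^{-p}$. In the notation of Lemma 3,

$$\hat v_i-v_i=\hat v_i\big(1-(1-t_i)^p\big)\le p\,\hat v_it_i.$$

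Put $\theta_k=r_k/\log r_k$. Summing over $i$ and using (10), we obtain, for large $k$,

$$V_{k+1}-V_k\le2\varepsilon(\theta_k+V_{k+1}).$$

Fix $\gamma'\in(1,\gamma)$. Eventually $\theta_{k+1}\ge\gamma'\theta_k$. For small $\varepsilon$, the ratios $y_k=V_k/\theta_k$ therefore eventually satisfy

$$(1-2\varepsilon)\gamma'y_{k+1}\le y_k+2\varepsilon.$$

Thus $\limsup_k y_k\le2\varepsilon/((1-2\varepsilon)\gamma'-1)$. Letting $\varepsilon\downarrow0$ gives $y_k\to0$. Since $E_k=O(y_k)$, Lemma 1 applies. □

## 5. Necessary and sufficient growth conditions.

In this section, we characterize the universally convergent prescribed rules. We begin with the real-valued functions, for which a concave quadratic problem gives the lower bounds.

**Proposition 1.** *Let $\phi\in\{\phi_0,\phi_3,\phi_4,\phi_5\}$, $A\ge1$, and $2A/(2A+1)<b<1$. Consider*

$$\min\ x(b-x)\quad\text{subject to}\quad x\in[0,1],\quad (2A+1)x-2A\le0.$$

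*Under any penalty rule, a run whose cluster points are all optimal satisfies*

$$\liminf_{k\to\infty}\ \frac{\phi(r_k)}{r_k}\prod_{j<k}\phi'(-Ar_j)>0. \tag{12}$$

*In particular, for $\phi_4$ and $\phi_5$, every run has a nonoptimal cluster point.*

**Proof.** The unique solution is $0$. If $x^k\to0$, then eventually $g(x^k)\le-A$. Hence, for some $c>0$,

$$v^k\le c\prod_{j<k}\phi'(-Ar_j)\le c\,\phi'(-1)^k\to0.$$

It follows that $l_k(x^k)\ge f(x^k)-2Av^k\to0$. On the other hand,

$$l_k(x^k)\le l_k(1)=b-1+v^k\phi(r_k)/r_k.$$

This proves (12). For $\phi_4$ and $\phi_5$ we have $\phi(r)\le2r$, so (12) is impossible. □

For barrier functions, we first drive one multiplier down over many steps and then select a point near its barrier. Put $H(y)=e^y$ if $\phi=\phi_1$, and $H(y)=y^2$ if $\phi=\phi_2$.

**Proposition 2.** *Let $\phi\in\{\phi_1,\phi_2\}$, $A\ge1$, and $v^0\in R^2_{++}$. Suppose that a penalty rule satisfies one of the following conditions.*

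*(a) It is prescribed, and $r_{k+1}\le H(P_k(A))$ for infinitely many $k$.*

*(b) It always satisfies $r_{k+1}\le H(P_k(A))$ and $r_{k+1}\in\{r_k\}\cup[\gamma r_k,\infty)$, for a fixed $\gamma>1$.*

*Then some problem with $X=[0,6]$, $m=2$, and $C^\infty$ data has a nonconvergent run from $v^0$. For $\phi_1$, this run has a nonoptimal cluster point.*

**Proof.** *Step 1. A family of problems.* Put $B=2A$. Choose a nondecreasing $C^\infty$ function $G$ with $G(0)=-3B$, equal to $-2B$ on $[1,2]$, to $-B$ on $[3,4]$, and to $0$ on $[5,6]$. Choose a $C^\infty$ function $f_0\ge0$ with zero set $\{2\}\cup[3,6]$, with $f_0(0)=1$ and $f_0>1$ on $(0,1]$. For positive parameters $\delta_n,s_n,\eta_n,\tau_n$, let

$$f(x)=f_0(x)-\sum_n\delta_n\omega_n(x-3)-\sum_n\eta_n\omega_n(x-5),$$

$$g_1(x)=G(x)+\sum_n\tau_n\chi_n(x-5),\qquad g_2(x)=\sum_ns_n\chi_n(x-3).$$

The relevant values are as follows.

| Point | $f$ | $g_1$ | $g_2$ |
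|---|---|---|---|
| $z=0$ | $1$ | $-3B$ | $0$ |
| $a=2$ | $0$ | $-2B$ | $0$ |
| $b=3$ | $0$ | $-B$ | $0$ |
| $D_n=3+p_n$ | $-\delta_n$ | $-B$ | $s_n$ |
| $S_n=5+p_n$ | $-\eta_n$ | $\tau_n$ | $0$ |

Every minimizer of $l(\cdot,v,r)$ is one of $z,a,D_n,S_n$, which we call the *candidates*. Indeed, points of $(0,1]$ are worse than $z$. Other points in the support of an $\omega$-term are worse than its center or have infinite value. All remaining points are worse than $a$. Also $M_P=0$, and $a$ is the only optimal candidate.

We add the pairs $(D_n,S_n)$ one at a time, starting with none. Each addition will preserve the part of the run already fixed and extend it to a step $k+1$ with

$$v_1^{k+1}\ge8r_{k+1}. \tag{13}$$

*Step 2. Preparation of stage $n$.* Continue the fixed part of the run on the problem containing the pairs of index less than $n$. If $x^j\ne a$ infinitely often, this run has a nonoptimal cluster point, and we are done. Assume therefore that eventually $x^j=a$. Then $v_1^j\to0$, and

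$$0<d_j:=l_j(b)-l_j(a)=v_1^j\int_B^{2B}\phi'(-r_ju)\,du\to0.$$

Each old point $S_i$ eventually has infinite value. This is clear if $r_j\to\infty$. Otherwise $r_j$ is eventually constant by (b). A finite value would then give $l_j(S_i)\to-\eta_i<0=\lim_jl_j(a)$, contradicting $x^j=a$.

Choose $K\ge1$ beyond the fixed part of the run such that $x^K=a$, all old $S_i$ have infinite value at step $K$, and

$$d_K<\delta:=\min_{j<K}d_j\le2^{-n}.$$

Put $\varepsilon=(\delta-d_K)/2$.

*Step 3. The point $D_n$.* Take $\delta_n=\delta$ and $s_n=s$, where $0<s\le\min\{2^{-n},\varepsilon/(6v_2^K)\}$. Consider the history that is unchanged before step $K$ and selects $D_n$ from step $K$ on, as long as

$$c_j:=v_2^j\phi(r_js)/r_j\le\varepsilon.$$

Along this history, $c_{j+1}\ge c_j\phi'(r_js)\ge c_j\phi'(s)$. Hence there is a first $k\ge K$ with $c_k>\varepsilon$, possibly $c_k=+\infty$.

We can choose $s$ so that $k$ is arbitrarily large and $r_{k+1}\le H(P_k(A))$ is guaranteed.

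- In case (b), each $r_j$ has an upper bound independent of $s$. Thus $k\to\infty$ as $s\downarrow0$.
- In case (a), every large $k$ can be obtained. Indeed, $c_{k-1}$ increases continuously from $0$ to $+\infty$ for $s\in(0,1/r_{k-1})$. Choose $s$ with $c_{k-1}=\varepsilon$. This $s$ is small enough for large $k$.

In particular, take $k>K$. We claim that

$$c_k\ge c_{k-1}+\frac{\varepsilon}{2k}. \tag{14}$$

This is clear if $c_{k-1}\le\varepsilon/2$. Otherwise put $q=\phi'(r_{k-1}s)$. Then $\varepsilon/2<c_{k-1}\le sv_2^Kq^k$, so $q^k>3$ and $q>1+1/k$. Since $c_k\ge qc_{k-1}$, (14) follows.

*Step 4. The point $S_n$.* Define $\eta_n\in(0,\delta)$ and $\tau_n\in(0,1/r_k)$ by

$$\eta_n=\delta-c_{k-1},\qquad \frac{v_1^k\phi(r_k\tau_n)}{r_k}=\frac\varepsilon{4k}.$$

We verify that the history of Step 3, followed by $x^k=S_n$, satisfies (2) on the enlarged problem.

For $j<K$, both new points have value greater than $l_j(b)-\delta\ge l_j(a)$. These steps are therefore preserved.

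For $K\le j\le k$, the sequence $v_1^j$ decreases, while $v_2^j$ and $r_j$ do not. Hence $l_j(x)-l_j(b)$ is nondecreasing in $j$ for every old candidate $x$. As $a$ was a minimizer at step $K$ of the old run,

$$l_j(x)-l_j(b)\ge-d_K=-\delta+2\varepsilon.$$

For the new points,

$$l_j(D_n)-l_j(b)=-\delta+c_j,\qquad l_j(S_n)-l_j(b)>-\delta+c_{k-1}.$$

Thus $D_n$ is the minimizer for $K\le j<k$.

At step $k$, we have $-l_k(b)\le Bv_1^k\le Bv_1^K2^{K-k}$, which is less than $\varepsilon/(4k)$ for large $k$. Then

$$l_k(S_n)-l_k(b)<-\delta+c_{k-1}+\frac\varepsilon{2k}.$$

By (14) and the bound for the old candidates, $S_n$ is the minimizer at step $k$.

*Step 5. The new multiplier.* Let $\phi=\phi_p$, and let $c,c'$ denote positive constants independent of $s$ and $k$. Since $\phi'(-t)\le t^{-p}$ for $t>0$, we have $v_1^k\le cP_{k-1}(B)^{-p}$. Put

$$y=\phi(r_k\tau_n)=\frac{\varepsilon r_k}{4kv_1^k}.$$

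For $p=1$,

$$y\ge c'\frac{2^k}kP_k(A),\qquad v_1^{k+1}=\frac{\varepsilon r_k}{4k}\frac{e^y}y\ge\frac\varepsilon{4k}e^{y/2}.$$

For $p=2$,

$$v_1^{k+1}=v_1^k(1+y)^2\ge c'\frac{4^k}{k^2}P_k(A)^2.$$

In either case, $v_1^{k+1}\ge8H(P_k(A))$ for large $k$, which gives (13). Select a minimizer at step $k+1$ and fix the run through that step.

By (13),

$$\psi(v^{k+1},r_{k+1})\le l_{k+1}(a)\le8\phi(-2)<-1.$$

If $p=1$, then also $x^{k+1}=z$. Indeed, every other candidate $x$ has $f\ge-1$, $g_1\ge-2B$, and $g_2\ge0$, so

$$l_{k+1}(x)-l_{k+1}(z)\ge-2+8\log\frac{1+3Br_{k+1}}{1+2Br_{k+1}}\ge-2+8\log\frac43>0.$$

*Step 6. The limit problem.* We have $\delta_n,\eta_n,s_n\le2^{-n}$ and $\tau_n<1/r_k$. In case (a), choose $k$ at stage $n$ with $r_k\ge2^n$. In case (b), $S_{n-1}$ leaves the domain between two stages, so the parameter increases by at least the factor $\gamma$. Hence $r_k\ge\gamma^n$ at stage $n$.

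The infinite sums therefore define $C^\infty$ data. At each fixed step, all pairs added later are worse than $a$. The constructed history is thus a run on the limit problem. It has $\psi(v^j,r_j)<-1$ infinitely often and, for $p=1$, visits $z$ infinitely often. □

**Remark 3.** Case (b), with $A\ge\gamma$, includes every rule that either keeps the parameter or multiplies it by $\gamma$, whatever test on the history makes the choice.

**Theorem 4.** *For $\phi\in\{\phi_0,\phi_1,\phi_2,\phi_3\}$, a prescribed rule is universally convergent if and only if, for every integer $A\ge1$, the following condition holds for all large $k$.*

| Function | Condition |
|---|---|
| $\phi_0$ (exponential) | $r_{k+1}\ge Ar_k$ |
| $\phi_3$ (quadratic–logarithmic) | $r_{k+1}\ge P_k(A)$ |
| $\phi_2$ (hyperbolic barrier) | $r_{k+1}\ge P_k(A)^2$ |
| $\phi_1$ (logarithmic barrier) | $r_{k+1}\ge\exp P_k(A)$ and $r_k\ge T(k+A)$ |

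*For $\phi_4$ and $\phi_5$, no penalty rule is universally convergent.*

**Proof.** *Necessity.* Proposition 1 settles $\phi_4$ and $\phi_5$. For $\phi_0$, (12) gives $e^{r_k-Ar_{k-1}}\ge cr_k$ eventually, with $c>0$. For $\phi_3$, it gives $1+r_k/2\ge cP_{k-1}(4A)$ eventually. These imply the stated conditions. Proposition 2(a) gives the condition for $\phi_2$ and the first condition for $\phi_1$.

Suppose that, for $\phi_1$, the first condition holds and the second fails for some $A$. Choose $K$ with $r_{k+1}\ge e^{r_k}\ge2r_k$ for $k\ge K$. Then $r_k<T(k+A)$ for all $k\ge K$, since the reverse inequality would persist once it held.

We adapt the construction of Theorem 1, with $\gamma=2$. Take $u^0=(t_0/r_K,0)$, select $p_0$ at steps $0,\dots,K$, and select $p_k$, with the earlier formula for $u^k$, at every step $k>K$. With $J=\{0\}\cup\{k\mid k>K\}$, replace (8) by

$$f=-\zeta-\eta\omega_0,\qquad g=\sum_{j\in J}\big(\chi_j(u^j)^++\omega_j(u^j)^-\big).$$

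The optimal value is now $-1$.

As $t_0\uparrow1$, we have $Q_{K+1}\to\infty$, while $v_2^{K+1}=v_2^0$. Given $N>A$, we can therefore arrange, by (7), that

$$\lambda Q_k/2\ge T(k+N)\ge T(N-1)\,T(k+A),\qquad v^k_{\min}\ge v_2^0\qquad\forall\,k>K.$$

For large $N$, this gives $\mu_k<-1$ for all $k>K$.

Next choose $\eta$ so large that $p_0$ minimizes $l_0,\dots,l_K$. This is possible because the specified multipliers do not depend on $\eta$. For $k>K$, the comparisons on the supports of the $\omega_j$ in Step 3 of Theorem 1 remain valid, and $l_k\ge-1$ outside these supports. Hence $x^k=p_k\to0$, which is not optimal.

*Sufficiency.* We verify the assumptions of Lemma 1.

*Case $\phi_0$.* The condition gives $\sum_{j<k}r_j=o(r_k)$. By (4), $v_i^k\ge e^{-o(r_k)}$, so (5) holds. Since $\phi'=1+\phi$ and $l_k(x^k)\le M_P$, we have $V_{k+1}\le V_k+Mr_k$. Therefore $E_k\le V_k/r_k\to0$.

*Case $\phi_3$.* By (4), $v_i^k\ge v_i^0/P_{k-1}(4C)$. The condition with $A=8C$ gives (5).

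For $t>0$, we have $\phi'(t)=1+t$, $t\le\phi(t)$, and $t^2\le2\phi(t)$. Thus (3) and the Cauchy–Schwarz inequality give

$$V_{k+1}\le V_k+\min\Big\{r_k(M+E_k),\ \sqrt{2V_kr_k(M+E_k)}\Big\}. \tag{15}$$

Eventually $r_{k+1}\ge r_kr_{k-1}$, so $k=O(\log\log r_k)$. Iterating the first bound in (15) yields

$$V_{k+1}\le\big(V_0+(k+1)Mr_k\big)\big(1+|\phi(-Cr_k)|\big)^{k+1}\le r_k^{1+o(1)}.$$

Hence $E_k\le r_k^{o(1)}$. The second bound now yields

$$V_{k+1}\le(r_{k-1}r_k)^{1/2+o(1)}\le r_{k+1}^{1/2+o(1)},$$

so $E_k\to0$.

*Case $\phi_2$.* Put $y_k=V_k/r_k\ge E_k$ and $\alpha_i^k=v_i^kP_{k-1}(2C)^2$. The sequence $\alpha_i^k$ is nondecreasing in $k$. Since $\phi'=(1+\phi)^2$, (3) gives

$$v_i^{k+1}\le2V_k+\frac{2r_k^2(M+y_k)^2}{v_i^k}.$$

The condition with $A=4C$ then gives, for a constant $c$ and all large $k$,

$$\frac{v_i^{k+1}}{r_{k+1}}\le c\,4^{-k}\max\{1,y_k\}^2\Big(\frac1{r_k}+\frac1{\alpha_i^k}\Big). \tag{16}$$

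If $y_k\le1$ for one sufficiently large $k$, then (16) gives $y_k\to0$, as required.

Otherwise $1<y_{k+1}\le y_k^2$ for all large $k$, so $\log y_k=O(2^k)$. On the other hand, eventually $P_{k+1}(1)\ge P_k(1)^3$ and $r_{k+1}\ge P_k(1)^2$. Hence $\log r_k\ge c'3^k$ for some $c'>0$ and all large $k$.

At each large step, some index $i$ has $v_i^k\ge r_k/m$. Among $m+1$ consecutive steps, an index repeats. Thus there are arbitrarily large $j\le k<j+m$, each with an index $i$, such that

$$v_i^j\ge r_j/m,\qquad v_i^{k+1}\ge r_{k+1}/m.$$

Then $\alpha_i^k\ge\alpha_i^j\ge r_j/m$, and (16) gives $1/m\le c(m+1)y_k^2/r_j$. The right side tends to zero, a contradiction.

*Case $\phi_1$.* Suppose that $E_k\le1$ for one sufficiently large $k$. Then $V_k\le2r_k$, and (9) gives

$$\log V_{k+1}\le\tfrac12P_k(4C)\le\tfrac12\log r_{k+1}.$$

Hence $E_{k+1}\le r_{k+1}^{-1/2}\log(1+Cr_{k+1})\le1$. By induction, $E_k\to0$.

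Otherwise $E_k>1$ for all large $k$, so eventually $2^k\le r_k\le V_k^2$. Lemma 2 gives $r_k\le T(k+N)$, contradicting the second condition. □

**Remark 4.** For $\phi_3$ and $\phi_2$, the conditions force $\log r_k$ to be at least of order $2^k$ and $3^k$, respectively. These orders are attained by $r_{k+1}=P_k(k+1)$ and $r_{k+1}=P_k(k+1)^2$. For $\phi_1$, the sequence $r_{k+1}=\exp(r_k^2)$ is too slow, whereas $r_{k+1}=\exp(\exp r_k)$ is universally convergent.

**Remark 5.** For every function except $\phi_2$, the counterexamples have nonoptimal cluster points. For those functions, Theorem 4 therefore remains true if convergence of the dual values is omitted from Definition 2. For $\phi_2$, necessity is proved only with the dual values included.

## 6. Conclusions.

In this paper, we measured the penalty growth needed to pass from the fixed-multiplier limit (1) to the unmodified multiplier method, for compact problems with globally solved subproblems. For the logarithmic barrier and convergent rules of at least geometric growth, the best worst-case growth is a tower of height $k$, up to a problem-dependent additive constant. The lower bound holds for $C^\infty$ problems with an exact penalty representation.

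For definable problems, geometric growth suffices for both barrier functions. For the four real-valued functions, each fixed geometric sequence already fails on some concave quadratic problem. For the two noncoercive functions, no penalty rule is universally convergent, although the duality gap is always zero.
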